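# STRICT IDENTIFIABILITY OF NOMINAL RESTRICTED LATENT CLASS MODELS NEAR THE MINIMUM TEST LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strict identifiability theorem of Liu and Culpepper (2024) for nominal restricted latent class models requires two simple-structure items for each of $K$ attributes and at least $2K+1$ items in all. We replace its conditions with a covering condition on pairs of items that measure conjunctions of attributes, together with a rank condition. Among models that satisfy the new conditions and have positive class probabilities, the response distribution determines $K$, the latent structure, and all parameters up to label switching. Suppose items have $M\ge2$ options and the unpaired items have interactions of order at most $r$. Then $K/\log_2M+O(r^2\log K)$ items meet the conditions for all positive class probabilities and almost all coefficients. No test with fewer than $K/\log_2M$ items is identifiable. When $M$ is a power of two, a design with $K/\log_2M+O(\log K)$ items meets the conditions at every nonzero value of its active coefficients. If in addition the structure is known, $\lceil K/\log_2M\rceil+3$ items suffice, which is within three of the minimum.

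**Key words:** restricted latent class models, nominal response data, strict identifiability, test length, cover-free families.

## 1. Introduction

Restricted latent class models (RLCMs) explain responses to a test through a profile of $K$ binary attributes. Liu and Culpepper (2024) developed an RLCM for nominal responses, such as those on multiple-choice tests and forced-choice inventories. They proved strict identifiability when each attribute has two simple-structure items and the remaining items distinguish all classes. This takes at least $2K+1$ items, however many options the items have. In contrast, $J$ items with $M$ options produce more response patterns than there are classes once $J>K/\log_2M$. We ask how close to this count a strictly identifiable test can come.

Most conditions for general RLCMs use two disjoint blocks of items whose conditional probability matrices have full column rank, often in combination with the theorem of Kruskal (1977). This holds for the conditions of Xu (2017), Xu and Shang (2018), and Fang et al. (2019). It also holds for later relaxations of simple structure, including dyad-completeness (Culpepper, 2023), the double triangular condition (Lee & Gu, 2025), and the generic conditions of Zhang et al. (2026). Two such blocks occupy at least $2K/\log_2M$ items.

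Shorter tests are known in other settings. For the binary DINA model, where every item has only two response probabilities, the conditions of Gu and Xu (2021) allow $K+O(\log K)$ items, and Lin and Xu (2026) treat such models without single-attribute items. For unrestricted latent class models, Bocci et al. (2014) established generic identifiability far beyond the Kruskal range used by Allman et al. (2009). Their exceptional set may contain an entire RLCM, and it involves the class probabilities as well as the item parameters.

We give conditions that need neither simple structure nor two blocks of full rank. Theorem 1 shows that the models satisfying them form a strictly identifiable parameter space, with the structure and $K$ both unknown. Theorem 2 shows that, for every $M$ and bounded interaction order, the conditions can be met with $K/\log_2M+O(\log K)$ items. The leading term is optimal and is half of what a two-block argument requires. Theorem 3 reduces the additive term to three when the structure is known and $M$ is a power of two. Throughout, class probabilities are positive, and uniqueness is asserted within the stated parameter space, not among all latent class models.

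The rest of the paper has three sections. The first reviews the model, the second states the identifiability results, and the third discusses their scope. Proofs are in the Appendix.

## 2. Overview of the Nominal RLCM

Item $j\in\{1,\ldots,J\}$ has response $Y_j\in\{0,\ldots,M_j-1\}$, where $M_j\ge2$. The attribute profile $\alpha\in\{0,1\}^K$ has probability $\pi_\alpha>0$, and responses are independent given $\alpha$. A *term* is a nonempty set $p\subseteq\{1,\ldots,K\}$, and we write $\alpha^p=\prod_{k\in p}\alpha_k$. The response probabilities are

$$
\theta_{jm}(\alpha)=\frac{w_{jm}(\alpha)}{\sum_{m'}w_{jm'}(\alpha)},\qquad
w_{jm}(\alpha)=\exp\Big(\beta_{j\emptyset m}+\sum_p\beta_{jpm}\alpha^p\Big),\qquad w_{j0}=1. \tag{1}
$$

The array $B$ collects the coefficients. The structure $\Delta$ records which $\beta_{jpm}$ with $p\ne\emptyset$ are nonzero, and the intercepts are unrestricted. A term $p$ is *active* in item $j$ if $\beta_{jpm}\neq0$ for some $m$. The *order* of an item is the largest size of an active term, or zero if there is none. An item has *simple structure* for attribute $k$ if $\{k\}$ is its only active term.

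Let $\theta_j(\alpha)$ be the vector of response probabilities for item $j$. For a set $\mathcal A$ of items, let $T_{\mathcal A}$ be the matrix whose column $\alpha$ is $\bigotimes_{j\in\mathcal A}\theta_j(\alpha)$. With $T$ the matrix for the whole test, the distribution of $Y$ is $T\pi$.

**Definition 1.** Two items are *twins* if the profiles can be split into two nonempty sets so that each item's response vector is constant on each set and differs between the sets. An item that has a twin is a *marker*.

**Example 1.** Two items whose only active term is $p$ are twins, with the split given by the value of $\alpha^p$. They behave like two DINA items with the same required attributes. Two simple-structure items for one attribute are the case $|p|=1$.

## 3. Identifiability

### 3.1. Model Identifiability

*Label switching* means permuting the attributes and interchanging the two levels of some of them.

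**Definition 2.** (Strict Identifiability) A parameter space is strictly identifiable if any two of its members that give the same distribution of $Y$ have the same number of attributes and agree up to label switching.

The following counting bound is our benchmark.

**Proposition 1.** *Suppose every item has $M$ options and $J\le K/\log_2M$. Then every $(\pi,B)$ shares its response distribution with infinitely many parameter values that have the same $\Delta$.*

### 3.2. Identifiability Conditions

Liu and Culpepper (2024, Theorem 1) assume that, after the items are reordered:

- (A1) the first $2K$ items contain two simple-structure items for each attribute;
- (A2) any two profiles have different response vectors on one of the remaining items.

We use the following conditions.

- **(B1)** Every marker has exactly one active term. We call these terms *marked*.
- **(B2)** For some integer $r\ge1$, every item other than a marker has order at most $r$, and the marked terms have the following covering property. For each attribute $k$ and each set $R$ of at most $r$ other attributes, some marked term contains $k$ and is disjoint from $R$.
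- **(B3)** $T_{\mathcal A}$ has full column rank whenever $\mathcal A$ omits at most two items.

Let $\Omega$ be the set of all $(\pi,B)$, with any number of attributes and any structure, that satisfy (B1)–(B3). The positions of the markers, their terms, and $r$ may all vary over $\Omega$.

**Theorem 1.** (Strict Identifiability) *Let $(\pi,B)\in\Omega$ have $K$ attributes and satisfy (B2) with the integer $r$. Let $(\bar\pi,\bar B)$ give the same distribution of $Y$ and satisfy (B1) and (B3). Suppose that either*

1. *$(\bar\pi,\bar B)$ also satisfies (B2), with any integer $\bar r$, or*
2. *$(\bar\pi,\bar B)$ has at most $K$ attributes, and its items other than markers have order at most $r$.*

*Then $(\bar\pi,\bar B)$ has $K$ attributes and equals $(\pi,B)$ up to label switching. In particular, $\Omega$ is strictly identifiable.*

**Remark 1.** Given (B1), conditions (A1) and (A2) imply (B2) and (B3). Under (A1) every singleton is marked, so (B2) holds with $r=K$. Now delete two items. If each attribute retains a simple-structure item, these items already give full column rank. Otherwise one attribute $k$ has lost both. The simple-structure items of the other attributes then isolate each pair of profiles differing only in $\alpha_k$, and (A2) separates that pair. Thus (A1) is the extreme case of (B2) in which interactions of all orders are allowed.

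**Remark 2.** Condition (B1) cannot be omitted, even under (A1) and (A2). Take $K=2$, two simple-structure items per attribute, two twins that depend only on $\alpha_1+\alpha_2 \bmod 2$, and one item with four distinct response vectors. Using $\alpha_1$ and $\alpha_1+\alpha_2\bmod 2$ as attributes gives a second model that satisfies (A1) and (A2) after reordering. This recoding permutes the classes, but it is not label switching.

**Remark 3.** Condition (B1) is automatic if every item has either order at most one or a single active term. Indeed, an item of order one with two active attributes has at least three distinct response vectors. Like (A2), condition (B3) concerns the response probabilities and not $\pi$. Full column rank of $T$ itself is necessary for identifying $\pi$.

**Example 2.** Let $K=6$, and use two markers for each of the terms

$$
\{1,2,3\},\quad\{1,4,5\},\quad\{2,4,6\},\quad\{3,5,6\}.
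$$

Each attribute lies in a different pair of these terms, so the covering property holds with $r=1$. Any collection of main-effect items may be added, provided that (B3) holds. None of them needs simple structure.

The covering property is that of superimposed codes, also called cover-free families (Kautz & Singleton, 1964). For $r=1$ it is the subset condition of Kivva et al. (2021), imposed on the markers alone.

### 3.3. Test Length with Unknown Structure

Let $n_r(K)$ be the least number of terms that have the covering property in (B2). For $K\ge2$, the standard bounds, proved in the Appendix, are

$$
n_1(K)\le\min\Big\{n:\tbinom n{\lfloor n/2\rfloor}\ge K\Big\}=(1+o(1))\log_2K,
\qquad n_r(K)\le\lceil e(r+1)^2\ln K\rceil. \tag{2}
$$

**Theorem 2.** (Test Length) *Let $K\ge2$, and let every item have $M\ge2$ options.*

*(a) Fix $r\ge1$. Take two markers for each of $n_r(K)$ terms with the covering property, and $\lceil K/\log_2M\rceil+2$ further items in which all coefficients of order at most $r$ are free. Outside a Lebesgue null set of these free coefficients, $(\pi,B)\in\Omega$ for every positive $\pi$. The test has length*

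$$
J=\lceil K/\log_2M\rceil+2+2n_r(K).
$$

*(b) Let $L=\lceil K/\lfloor\log_2M\rfloor\rceil$. There is a structure $\Delta$ with*

$$
J=L+\lceil\log_2L\rceil+2+2n_1(K)
$$

*items such that every $(\pi,B)$ with structure $\Delta$ belongs to $\Omega$.*

By Proposition 1, the leading term is optimal in (a) for every $M$ and fixed $r$. It is optimal in (b) whenever $M$ is a power of two.

### 3.4. Test Length with Known Structure

For a fixed structure, let $\Omega_\Delta$ be the set of all $(\pi,B)$ with structure $\Delta$. No rank or sign condition is imposed.

**Theorem 3.** (Known Structure) *For every $K\ge1$ and $M\ge2$, there is a structure $\Delta$ with $\lceil K/\lfloor\log_2M\rfloor\rceil+3$ items of $M$ options such that $\Omega_\Delta$ is strictly identifiable. Hence, if $M$ is a power of two, the least length $J^*$ for which some $\Omega_\Delta$ is strictly identifiable satisfies*

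$$
\lfloor K/\log_2M\rfloor+1\le J^*\le\lceil K/\log_2M\rceil+3 .
$$

**Example 3.** Let $M=4$, and divide the attributes into pairs. Each pair $\{k,l\}$ receives one item whose options 1, 2, and 3 have the sole active terms $\{k\}$, $\{l\}$, and $\{k,l\}$, respectively. In each of three further items, option 1 carries the first term of every pair, option 2 the second, and option 3 the third. This is the design of Theorem 3. Twelve such items identify eighteen attributes, whereas (A1) and (A2) allow at most five.

## 4. Discussion

The factor of two in block-based conditions is not an intrinsic cost of strict identifiability. When interactions have bounded order, a logarithmic number of markers determines all item parameters, and one block of full rank then determines the class probabilities. For $K=100$ and $M=4$, conditions (A1) and (A2) require at least 201 items, and any two-block argument requires at least 100. Theorem 2 uses at most 70 items in part (a) with $r=1$ and at most 76 in part (b). Theorem 3 uses 53, and the lower bound is 51.

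The results have three limitations. First, the Kruskal argument of Liu and Culpepper (2024) determines the classes among all latent class models with $2^K$ classes. Our theorems restrict the competing model as stated, and we do not claim that stronger form of uniqueness for short tests. Second, when $M$ is not a power of two, we reach the optimal leading term only outside a null set of coefficients. Whether it can be reached at every nonzero coefficient value remains open. Third, short designs contain items that involve many attributes, and we make no claim about the sample sizes needed to estimate them.

## Appendix A. Proof of Theorems

### Preliminary Results

*Proof of Proposition 1.* If $T$ has a nonzero null vector, its entries sum to zero because the columns of $T$ sum to one. Adding small multiples of it to $\pi$ leaves the distribution unchanged. Otherwise, $M^J\le2^K$ forces $T$ to be square and invertible. Change one intercept by a small $\varepsilon$, obtaining $T_\varepsilon$. Then $\pi_\varepsilon=T_\varepsilon^{-1}T\pi$ is positive, sums to one, and gives the same distribution. $\square$

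*Proof of (2).* For $r=1$, give each attribute $k$ its own subset $C_k\subseteq\{1,\ldots,n\}$ of size $\lfloor n/2\rfloor$, and put $p_i=\{k:i\in C_k\}$. No $C_k$ contains another, which is the covering property.

For general $r$, form $n$ independent random sets, each including every attribute independently with probability $1/(r+1)$. One such set contains $k$ and avoids $R$ with probability greater than $1/\{e(r+1)\}$. It suffices to check the at most $K^{r+1}$ pairs $(k,R)$ with $|R|=\min(r,K-1)$. For $n\ge e(r+1)^2\ln K$, a union bound makes the probability of failure less than one. In both constructions, empty and repeated sets can be discarded. $\square$

The next lemma is used only for Theorem 3. A matrix is *monomial* if it has exactly one nonzero entry in each row and column. The decomposition in Step 2 is known in the study of multi-qubit states (Walck & Lyons, 2007; Petrovich et al., 2026), and we derive the real version that we need.

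**Lemma 1.** *Let $\nu\in(\mathbb R^2)^{\otimes L}$ have no zero entry, and let $H_1,\ldots,H_L$ be invertible real $2\times2$ matrices. For $i=1,2,3$, let*

$$
D_i=\bigotimes_bD_{ib},\qquad E_i=\bigotimes_bE_{ib},\qquad E_{ib}=H_b\bar D_{ib}H_b^{-1},
$$

*where $D_{ib}$ and $\bar D_{ib}$ are diagonal with positive diagonal entries and no $D_{ib}$ is scalar. Write $D_S=\prod_{i\in S}D_i$ and $E_S=\prod_{i\in S}E_i$. If $D_S\nu=E_S\nu$ for all $S\subseteq\{1,2,3\}$, then every $H_b$ is monomial.*

*Proof.* Put $g_b=D_{1b}^{-1}E_{1b}$ and $g=\bigotimes_bg_b$. For $S\subseteq\{2,3\}$,

$$
gD_S\nu=D_1^{-1}E_1E_S\nu=D_S\nu. \tag{A.1}
$$

Hence $g^S=D_S^{-1}gD_S$ fixes $\nu$. We write its factors as $g_b^S$.

Let invertible $2\times2$ matrices act as Möbius maps of the Riemann sphere, with the coordinate axes corresponding to $0$ and $\infty$. Real matrices with positive determinant give the group $PSL_2(\mathbb R)$, which preserves the upper half-plane. We use two standard facts (Katok, 1992, Chapter 2). A finite subgroup of $PSL_2(\mathbb R)$ has a fixed point in the upper half-plane, and two commuting nonidentity elements have the same fixed points.

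Steps 1 and 2 show that every $g_b$ is triangular. Suppose that $g_k$ is not, so it fixes neither $0$ nor $\infty$. It does not interchange them either, since $E_{1k}$ would then have trace zero. Let $\Gamma$ be the group of Möbius maps generated by the four $g_k^S$.

*Step 1: $\Gamma$ preserves no set $F$ of one or two points.* Suppose it does. Then $F\not\subseteq\{0,\infty\}$. The matrix $D_{ik}$ acts as $x\mapsto s_ix$ with $0<s_i\neq1$. Thus $g_k$ preserves $sF$ for each $s\in\{1,s_2,s_3,s_2s_3\}$, and this list has at least three distinct values.

If $g_k$ fixed all these sets pointwise, it would have three fixed points and be the identity. So it interchanges the two points of some $sF$. It is therefore an involution,

$$
g_k(x)=\frac{ax+b}{cx-a},\qquad bc\ne0,
$$

and its fixed points are a nonreal conjugate pair. If it fixed another $s'F$ pointwise, $F$ would be a nonreal conjugate pair, and $g_k$ could not interchange the points of $sF$. Hence $g_k$ interchanges the points of every $sF$.

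If $F=\{x,\infty\}$, then $x\neq0$ and $sx=a/c$ for three values of $s$, which is impossible. If $F=\{x,y\}$ with both points finite, then $cxy\,s^2-a(x+y)s-b=0$ for three values of $s$. This is also impossible, because $b\ne0$.

*Step 2: A contradiction.* Let

$$
\mathcal G=\{(h_b)\in GL_2(\mathbb R)^L:(\textstyle\bigotimes_bh_b)\nu=\nu\}.
$$

This is a real algebraic group, so it is a Lie group with finitely many components (Whitney, 1957). Let $\mathfrak g$ be its Lie algebra. Let $\mathfrak g_k\subseteq\mathfrak{sl}_2(\mathbb R)$ be the subalgebra formed by the traceless parts of the $k$th components of $\mathfrak g$. It is normalized by $\Gamma$.

If $\mathfrak g_k=0$, then $\Gamma$ is finite and has a fixed point. If $\mathfrak g_k$ has dimension one or two, it is solvable. By Lie's theorem it then has one or two common complex eigenlines, and $\Gamma$ preserves this set. Both cases contradict Step 1, so $\mathfrak g_k=\mathfrak{sl}_2(\mathbb R)$.

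Let $\mathfrak h$ be the last term of the derived series of $\mathfrak g$. It is a perfect subalgebra of $\mathfrak{sl}_2(\mathbb R)^L$. Its projection to each factor is therefore zero or onto, and the projection to factor $k$ is onto. The radical of $\mathfrak h$ projects to zero in every factor, so $\mathfrak h$ is semisimple. Distinct simple ideals commute, so exactly one simple ideal $\mathfrak s$ has nonzero projection to factor $k$. This projection is an isomorphism, and uniqueness implies that $\mathcal G$ normalizes $\mathfrak s$.

Consider any factor $l$ on which $\mathfrak s$ is nonzero. Every automorphism of $\mathfrak{sl}_2(\mathbb R)$ is conjugation by a real invertible matrix. Hence there is such a matrix $\Psi_l$ with $X_l=\Psi_lX_k\Psi_l^{-1}$ for all $X\in\mathfrak s$. Since $\mathcal G$ normalizes $\mathfrak s$, we have $h_l=\Psi_lh_k\Psi_l^{-1}$ as Möbius maps for every $(h_b)\in\mathcal G$.

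Apply this identity to the four $g^S$, and put $D_i'=\Psi_l^{-1}D_{il}\Psi_l$. As Möbius maps,

$$
g_k^S=(D'_S)^{-1}g_kD'_S,\qquad S\subseteq\{2,3\}.
$$

Comparing $S=\emptyset$ with $\{2\}$, and $S=\{3\}$ with $\{2,3\}$, shows that $D_2'D_{2k}^{-1}\in PSL_2(\mathbb R)$ commutes with both $g_k$ and $g_k^{\{3\}}$. These two maps have different fixed-point sets, since one set is the other divided by $s_3$ and neither meets $\{0,\infty\}$. Therefore $D_2'$ is proportional to $D_{2k}$. Both $D_{2l}$ and $D_{2k}$ are diagonal and nonscalar, so $\Psi_l$ is monomial.

Now take $X\in\mathfrak s$ with $X_k=\operatorname{diag}(1,-1)$. Every $X_l$ is diagonal, so $\sum_lI\otimes\cdots\otimes X_l\otimes\cdots\otimes I$ is a diagonal matrix that annihilates $\nu$. It must be zero, because $\nu$ has no zero entry. However, its entries at two indices that differ only in position $k$ differ by two. This contradiction proves that all $g_b$ are triangular.

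*Step 3: Conclusion.* Each $g_b$ has a coordinate row vector as a left eigenvector. Fix $k$, and apply these row vectors in all factors $b\ne k$ to (A.1) with $S=\emptyset$ and $S=\{2\}$. We obtain a vector $v\in\mathbb R^2$, made of two entries of $\nu$, such that $v$ and $D_{2k}v$ are eigenvectors of $g_k$ with the same eigenvalue. They are linearly independent, so $g_k$ is scalar. Thus $E_{1k}$ is diagonal and nonscalar. The columns of $H_k$ are its eigenvectors, so $H_k$ is monomial. $\square$

### Proof of Theorem 1

Bars denote quantities in the second model, and $\gamma$ denotes its profiles. Step 1 follows the practice of detecting latent structure from unfoldings of the probability table (see Gu, 2025). Step 3 is related to the recovery of attributes from unions of item sets in Zhang et al. (2026), and from ideal response patterns in Lin and Xu (2026).

*Step 1: The models have the same markers.* Fix items $j\ne j'$, and let $\mathcal A$ contain all the others. The joint probability table of $(Y_j,Y_{j'})$ against $Y_{\mathcal A}$ is

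$$
T_{\{j,j'\}}\operatorname{diag}(\pi)\,T_{\mathcal A}^\top .
$$

By (B3), its column space is the span of the vectors $\theta_j(\alpha)\otimes\theta_{j'}(\alpha)$. The same holds in the second model, so the two spans coincide.

Suppose $j$ and $j'$ are twins in the first model, with corresponding response vectors $u_0,u_1$ and $u_0',u_1'$. The common span has basis $u_0\otimes u_0'$, $u_1\otimes u_1'$. Distinct probability vectors are linearly independent, so a combination with two nonzero coefficients has rank two as a matrix. The two basis vectors are therefore the only product probability vectors in the span. It follows that $\bar\theta_j(\gamma)\otimes\bar\theta_{j'}(\gamma)$ takes exactly these two values. Thus $j$ and $j'$ are twins in the second model, with the same pairs of response vectors. The converse follows by symmetry.

By (B1), two markers are twins exactly when they have the same term. We can therefore index the marked terms of both models by a common set $I$, writing them as $p_i$ and $\bar p_i$. Put $\xi_i(\alpha)=\alpha^{p_i}$. A marker $j$ for term $i$ has response vector $u_{j,\xi_i(\alpha)}$ in the first model and $u_{j,\bar\xi_i(\gamma)}$ in the second, where

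$$
\bar\xi_i(\gamma)=\begin{cases}\gamma^{\bar p_i},& i\notin\Phi,\\ 1-\gamma^{\bar p_i},& i\in\Phi,\end{cases}
$$

for some set $\Phi\subseteq I$.

*Step 2: Conditioning on the marked terms.* Choose one marker $j_i$ for each $i\in I$. The vectors $\bigotimes_iu_{j_i,x_i}$, for $x\in\{0,1\}^I$, are linearly independent. Comparing their coefficients in the two models gives, for every $x$ and every item $j$ that is not a marker,

$$
\sum_{\xi(\alpha)=x}\pi_\alpha=\sum_{\bar\xi(\gamma)=x}\bar\pi_\gamma,
\qquad
\sum_{\xi(\alpha)=x}\pi_\alpha\theta_j(\alpha)=\sum_{\bar\xi(\gamma)=x}\bar\pi_\gamma\bar\theta_j(\gamma). \tag{A.2}
$$

In particular, $\xi$ and $\bar\xi$ have the same range.

*Step 3: The models have the same attributes and marked terms.* Put $C_k=\{i:k\in p_i\}$. Then

$$
\{i:\xi_i(\alpha)=0\}=\bigcup_{k:\alpha_k=0}C_k .
$$

Let $\mathcal F$ be the family of all unions of the $C_k$, including the empty union. By (B2), the $C_k$ are nonempty and none is contained in another. They are therefore exactly the minimal nonempty members of $\mathcal F$.

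Define $\bar C_l$ and $\bar{\mathcal F}$ in the same way from the $\bar p_i$. Equality of the ranges gives $\bar{\mathcal F}=\{F\triangle\Phi:F\in\mathcal F\}$, where $\triangle$ denotes symmetric difference. Since $\bar{\mathcal F}$ is closed under unions,

$$
\big((F\cup F')\setminus\Phi\big)\cup(F\cap F'\cap\Phi)\in\mathcal F\qquad\text{for all }F,F'\in\mathcal F. \tag{A.3}
$$

Taking $F=C_k$ and $F'=\emptyset$ shows, by minimality, that each $C_k$ is contained in $\Phi$ or disjoint from it. If $k\ne l$ and $C_k,C_l\subseteq\Phi$, then (A.3) gives $C_k\cap C_l\in\mathcal F$. By minimality again, this intersection is empty.

Now let $i\in\Phi$. Every $k\in p_i$ has $i\in C_k\subseteq\Phi$, so $p_i$ is a singleton $\{k\}$. Any other element of $C_k$ would also lie in $\Phi$ and have the term $\{k\}$. Since marked terms are distinct, $k$ occurs in no other marked term.

Interchange the levels of these attributes in the first model. This preserves the marked terms, the orders of the items, and (B1)–(B3). After this label switching, $\Phi=\emptyset$ and $\bar{\mathcal F}=\mathcal F$.

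Every minimal nonempty member of $\bar{\mathcal F}$ is one of the $\bar C_l$, so each $C_k$ occurs among them. In case 1 of the theorem, the $\bar C_l$ are distinct and all minimal. In case 2, there are at most $K$ of them. Either way, the second model has exactly $K$ attributes. After permuting them, $\bar C_k=C_k$ for all $k$. Hence $\bar p_i=p_i$, $\bar\xi=\xi$, and the markers have the same response functions in both models.

*Step 4: The remaining parameters agree.* Let $\rho=\max(r,\bar r)$ in case 1 and $\rho=r$ in case 2. The common marked terms have the covering property at level $\rho$, and all items other than markers have order at most $\rho$ in both models.

Let $\alpha$ have zero set $R=\{k:\alpha_k=0\}$ with $|R|\le\rho$, and suppose $\xi(\alpha')=\xi(\alpha)$. Each $k\notin R$ lies in a marked term disjoint from $R$, so $\alpha_k'=1$. The zero set of $\alpha'$ is thus contained in $R$ and has at most $\rho$ elements. Reversing the roles gives $\alpha'=\alpha$.

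Each sum in (A.2) with $x=\xi(\alpha)$ therefore has one summand. It follows that $\bar\theta_j(\alpha)=\theta_j(\alpha)$ at every profile with at most $\rho$ zeros.

For an item that is not a marker, $\log(\theta_{jm}/\theta_{j0})$ is a multilinear polynomial of degree at most $\rho$ in the variables $1-\alpha_k$. By Möbius inversion, its coefficients are determined by its values at those profiles. Hence $\bar B=B$. Finally, $T\bar\pi=T\pi$, and (B3) gives $\bar\pi=\pi$. $\square$

### Proof of Theorem 2

*(a)* Outside a null set, each free item has $2^K\ge4$ distinct response vectors and so has no twin. Then (B1) and (B2) hold.

Put $J_0=\lceil K/\log_2M\rceil$. Deleting two items leaves at least $J_0$ free items. It therefore suffices to show that any $J_0$ free items give full column rank outside a null set. Number them $1,\ldots,J_0$. Their probability matrix is, up to positive column scaling, the matrix with entries $\prod_jw_{jy_j}(\alpha)$.

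We use a Vandermonde specialization, as in Allman et al. (2009). Set $\beta_{j\{k\}m}=mM^{j-1}2^{k-1}$ and set all other coefficients to zero. The entries become

$$
\exp\{n(y)c(\alpha)\},\qquad n(y)=\sum_jy_jM^{j-1},\qquad c(\alpha)=\sum_k\alpha_k2^{k-1}.
$$

Here $n(y)$ ranges over $0,\ldots,M^{J_0}-1$, and the $2^K\le M^{J_0}$ nodes $e^{c(\alpha)}$ are distinct. Some maximal minor is therefore nonzero. This minor is a real analytic function of the free coefficients, so its zero set is null (Mityagin, 2020). A finite union of such sets proves (B3). None of the exceptional sets involves $\pi$.

*(b)* Partition the attributes into nonempty groups $G_1,\ldots,G_L$ of size at most $\lfloor\log_2M\rfloor$. List the nonempty subsets of $G_b$ as $p_{b1},\ldots,p_{bN_b}$, where $N_b\le M-1$.

For $U\subseteq\{1,\ldots,L\}$, define an item of type $U$ as follows. Option $m$ has a nonzero main effect for exactly those attributes that lie in some $p_{bm}$ with $b\in U$ and $m\le N_b$. There are no interactions. The test consists of:

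- one item of type $\{b\}$ for each $b$;
- for $i=1,\ldots,\lceil\log_2L\rceil$, one item of type $U_i$, the set of $b$ for which the $i$th binary digit of $b-1$ is one;
- two items of type $\{1,\ldots,L\}$;
- two markers for each of $n_1(K)$ terms with the covering property.

Condition (B1) follows from Remark 3, and (B2) holds with $r=1$.

To prove (B3), take an item of type $U$ and $b\in U$, and fix all attributes outside $G_b$. For $m\le N_b$, the weight of option $m$ is then a positive multiple of $\prod_{k\in p_{bm}}(1+c_{km}\alpha_k)$, with all $c_{km}\ne0$. Its leading monomial is $\alpha^{p_{bm}}$. Together with $w_{j0}=1$, these weights span all functions of the attributes in $G_b$. The item's response probabilities do so as well, since they differ from the weights by a common positive factor.

Suppose the groups can be ordered as $b_1,\ldots,b_L$, with distinct items of types $V_t$ satisfying

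$$
b_t\in V_t\subseteq\{b_1,\ldots,b_t\}.
$$

By induction on $t$, products of the response probabilities of the first $t$ items span the indicator of every pattern on the first $t$ groups. At $t=L$ this gives full column rank.

Such an ordering exists after any two deletions. If all items in the first list entry remain, use them. If only the item for $\{b\}$ is lost from that entry, put $b$ last and use a remaining item of type $\{1,\ldots,L\}$. If the items for $\{b\}$ and $\{b'\}$ are both lost, some $U_i$ contains exactly one of the two, say $b$. Put $b,b'$ last, in that order, and use types $U_i$ and $\{1,\ldots,L\}$. $\square$

### Proof of Theorem 3

Use the groups $G_b$ and subsets $p_{bm}$ from the preceding proof, now with a different structure. For $b\le L$ and $m\le N_b$, option $m$ of item $b$ has the sole active term $p_{bm}$. In each of items $L+1,L+2,L+3$, option $m$ has the active terms $p_{bm}$ for all $b\in\mathcal B_m=\{b:m\le N_b\}$. All other options have only an intercept.

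Absorb the denominators in (1) by setting $\nu_\alpha=\pi_\alpha/\prod_j\sum_mw_{jm}(\alpha)$. Then

$$
P(Y=y)=\sum_\alpha\nu_\alpha\prod_jw_{jy_j}(\alpha), \tag{A.4}
$$

and $\nu$ and the weights determine $(\pi,B)$. Consider two members of $\Omega_\Delta$ with the same distribution.

*Step 1: One option at a time.* Fix $m\ge1$ with $\mathcal B_m\ne\emptyset$, and put $\xi_{bm}=\alpha^{p_{bm}}$. The groups are disjoint, so $(\xi_{bm})_{b\in\mathcal B_m}$ takes every binary pattern. Summing $\nu$ over the profiles with each pattern gives a positive vector $\nu^{(m)}$.

Let $W_b$ be the invertible $2\times2$ matrix of the weights of options $0$ and $m$ of item $b$, at $\xi_{bm}=0,1$. Let $D_i$ be the diagonal matrix of the weights $w_{L+i,m}$. It is a Kronecker product of nonscalar positive diagonal matrices.

For $S\subseteq\{1,2,3\}$, consider the response patterns with $y_b\in\{0,m\}$ for $b\in\mathcal B_m$, with $y_{L+i}=m$ for $i\in S$, and with all other responses zero. Equation (A.4) gives

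$$
\Big(\bigotimes_bW_b\Big)D_S\nu^{(m)}=\Big(\bigotimes_b\bar W_b\Big)\bar D_S\bar\nu^{(m)}.
$$

Set $H_b=W_b^{-1}\bar W_b$ and $H=\bigotimes_bH_b$. The case $S=\emptyset$ gives $\nu^{(m)}=H\bar\nu^{(m)}$, and therefore

$$
D_S\nu^{(m)}=H\bar D_SH^{-1}\nu^{(m)}.
$$

By Lemma 1, each $H_b$ is monomial. The first rows of $W_b$ and $\bar W_b$ are both $(1,1)$, so $H_b$ is a permutation matrix. Since $\nu^{(m)}$ has no zero entry, $D_i=H\bar D_iH^{-1}$.

Thus the second model's weights for option $m$ are the first model's weights evaluated at variables $\xi'_{bm}$, each of which is either $\xi_{bm}$ or $1-\xi_{bm}$.

*Step 2: The reversals are label switching.* Suppose $|G_b|\ge2$ and $p_{bm}\subsetneq p_{bm'}$. Use options $0,m$ of item $L+1$ and of the items in $\mathcal B_m\setminus\{b\}$. Products of their weights span all functions of $(\xi_{cm})_{c\in\mathcal B_m}$. Options $0,m'$ of item $b$ span all functions of $\xi_{bm'}$. Set the other responses to zero.

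By (A.4) and Step 1, for each $(x,x')\in\{0,1\}^2$, one fixed linear combination of response probabilities equals both sides of

$$
\sum_{\xi_{bm}=x,\ \xi_{bm'}=x'}\nu_\alpha
=\sum_{\xi'_{bm}=x,\ \xi'_{bm'}=x'}\bar\nu_\alpha .
$$

The left side vanishes exactly at $(x,x')=(0,1)$. The right side has this property only if neither variable is reversed. Every nonempty subset of $G_b$ belongs to some such nested pair, so no reversal occurs in this group. If $|G_b|=1$, a reversal simply interchanges the levels of its attribute.

*Step 3: Conclusion.* After label switching, all weights with an active term agree. The weight of an option $m$ of item $j$ that has only an intercept equals

$$
P(Y_j=m,\ \text{all other responses }0)\,/\,P(Y=0),
$$

so these weights agree too. The weights of item $b\le L$ span all functions of the attributes in $G_b$. Their products therefore span all functions of $\alpha$, and (A.4) gives $\bar\nu=\nu$. Hence $(\bar\pi,\bar B)=(\pi,B)$. The lower bound on $J^*$ is Proposition 1. $\square$
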